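# The Price of Sparsity in Functional Regression with Graph-induced Operator-valued Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-induced operator-valued kernel predicts an output function from $p$ input functions through a Gaussian kernel whose metric is a diagonally perturbed graph Laplacian. Saha & Balamurugan (2024) learn the graph together with the predictor and seek a graph with few edges. We determine how sparse this graph can be made. For a positive semi-definite output operator and a normalized ridge parameter $\lambda$, allowing only $s$ edges increases the optimal training objective by a factor of at most $1+O(\min\{1,p^2/s^2\}/\lambda)$, on every data set. For $p\ge12$, $\lambda\le1$, $s\le p^2/16$ and a small smoothness penalty, we construct data on which this factor is attained, up to the absolute constant. Thus $\Theta(\min\{p/\sqrt{\varepsilon\lambda},p^2\})$ edges are sufficient, and in the worst case necessary, for a small relative error $\varepsilon$. The upper bound rests on a dimension-free curvature inequality for Gaussian kernel ridge regression. For fixed $\lambda$ and instances of polynomial size, the same quantity governs computation. A $(1+\varepsilon)$-optimal graph can be found in time $\exp(\widetilde O(p/\sqrt\varepsilon))$, and under Gap-ETH this exponent is optimal up to a logarithm when $\varepsilon$ is a small multiple of $p^{-a}$, for any fixed rational $a\in[0,2]$.

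## 1 Introduction

In many-to-one functional regression, an output function $y$ is predicted from input functions $x_1,\dots,x_p$, such as the temperature curves recorded at $p$ weather stations. Saha & Balamurugan (2024) describe the interactions among the inputs by a weighted graph and place its Laplacian inside an operator-valued kernel (OVK). They minimize one regularized objective over the graph and the predictor. A trace constraint and a concave penalty steer the solution towards graphs with few edges, which are easier to interpret. It is natural to ask how much of the objective must be given up for this sparsity, whichever device produces it.

Consider two stations $u$ and $v$. An edge between them allows the kernel to distinguish a day on which $x_u=-x_v$ from a day on which the two curves have the same sizes but are orthogonal. If every station shares a bounded total weight among $d$ neighbors, one edge changes a kernel value by about $1/d$. Ignoring half of the edges can then cost about $1/d^2$ in squared error, while a predictor of unit norm costs $\lambda$ in the ridge penalty. This suggests a relative loss of $1/(d^2\lambda)$. We show that this loss occurs, and that no data set does worse.

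**Contributions:** The following results concern the training objective of Saha & Balamurugan (2024), with a positive semi-definite output operator and with $\lambda$ normalized as in Section 5.1.

- Every graph has a reweighted subgraph with at most $s$ edges and the same trace whose objective is larger by a factor of at most $1+C\min\{1,p^2/s^2\}/\lambda$ (Theorem 5.1). The constant is absolute, and no boundedness or smoothness of the data is assumed.

- This bound is tight for $p\ge12$, $s\le p^2/16$ and $\lambda\le1$, when the smoothness penalty is small (Theorem 5.2). No sparsity-inducing method has a better worst-case guarantee.

- For fixed $\lambda$ and instances of polynomial size, we determine the exponent of the time needed to approximate the optimum, up to a logarithm and under Gap-ETH (Theorem 6.1). Under ETH, a fixed inverse polynomial accuracy requires time $2^{\Omega(p^2)}$. This is the exponential order of a search through all unweighted graphs, which the weighted relaxation was introduced to avoid.

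## 2 Paper Organization

Section 3 reviews related work and Section 4 fixes notation. Section 5 contains the matching bounds on the number of edges. Section 6 treats running time, and Section 7 concludes. Two technical proofs are given in Appendix A.

## 3 Related Work

**Functional Regression and Graph Learning**: Regression with OVKs for function-valued outputs is developed in (Kadri et al., 2016). Saha & Balamurugan (2024) add a learned graph, using the concave penalty that Ying et al. (2020) applied to Laplacians. They study sparsity experimentally. Chen et al. (2023) analyze kernel ridge regression with a general learned metric and give conditions under which the minimizers have low rank. We are not aware of earlier bounds on the edges or the running time needed for graph-induced OVKs.

**Graph Sparsification**: Every Laplacian has a $(1\pm\theta)$ spectral approximation with $O(p/\theta^2)$ edges (Batson et al., 2012). Preserving individual quadratic forms takes only about $p/\theta$ space or edges, up to logarithms (Andoni et al., 2016; Jambulapati & Sidford, 2018; Chu et al., 2018; Lau et al., 2024). Sparsifiers have been applied to Laplacian regularization (Calandriello et al., 2018) and to Laplacian-constrained likelihoods (Echave-Sustaeta Rodríguez et al., 2026).

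In our problem, a relative error $\theta$ in the quadratic forms changes the objective by a factor $1+O(\theta/\lambda)$, by (3) below. This route gives $p/(\varepsilon\lambda)^2$ edges from spectral sparsifiers and at best $p/(\varepsilon\lambda)$ from sketches. The correct order is $p/\sqrt{\varepsilon\lambda}$.

**Sources of the Techniques**: Removing edges by repeated partial coloring is due to Reis & Rothvoss (2020). Choosing a coloring through a trace bound on a second-order term follows Pesenti & Vladu (2023) and Lau et al. (2024). Dimension-free balancing of Euclidean vectors, which we apply to rank-one matrices, is also known (Bansal et al., 2018).

The new ingredient of the upper bound is the curvature inequality in Proposition 5.4. Its proof uses the random metric of a Gaussian Johnson–Lindenstrauss projection, in the spirit of Glaeser's (1963) bound on the derivative of a non-negative function. Our lower bound reads individual edges from quadratic forms, as the sketching lower bound of Andoni et al. (2016) does. Our reduction passes through quadratic programming on the non-negative orthant, whose hardness is classical (Murty & Kabadi, 1987).

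## 4 Notations

Let $\mathcal X=(L^2([0,1]))^p$ and $\mathcal Y=L^2([0,1])$. For $x\in\mathcal X$, let $\Gamma(x)=[\langle x_u,x_v\rangle]_{u,v=1}^p$ be its Gram matrix. For symmetric matrices, $\langle M,Z\rangle=\operatorname{tr}(MZ)$, and $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms.

The coordinate vectors of $\mathbb R^p$ are $\mathbf 1_u$, and $b_e=\mathbf 1_u-\mathbf 1_v$ for $e=\{u,v\}$. A Laplacian is a matrix $L=\sum_ew_eb_eb_e^\top$ with $w_e\ge0$. Its edges are the pairs with $w_e>0$, and $L^{+/2}$ is the square root of its pseudoinverse. The letter $D$ denotes a non-negative diagonal matrix. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 5 Functional Regression with a Sparse Graph

### 5.1 Learning with an Edge Budget

Let $T$ be a compact positive semi-definite operator on $\mathcal Y$ with $\|T\|=1$. For $M\succeq0$, put

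$$k_M(x,x')=\exp\big(-\langle M,\Gamma(x-x')\rangle\big).$$

This is a Gaussian kernel on a Hilbert space, so it is positive semi-definite. Let $\mathcal H_M$ be the reproducing kernel Hilbert space of the OVK $k_MT$. For data $(x^{(i)},y^{(i)})_{i=1}^n$ whose outputs are not all zero, and for $\lambda>0$ and $\rho_L,\rho_D\ge0$, define

$$\mathcal R(M)=\min_{F\in\mathcal H_M}\ \frac1n\sum_{i=1}^n\|y^{(i)}-F(x^{(i)})\|_{\mathcal Y}^2+\lambda\|F\|_{\mathcal H_M}^2,$$

$$J(L,D)=\mathcal R(L+D)+\frac{\rho_L}{n}\sum_{i=1}^n\langle L,\Gamma(x^{(i)})\rangle+\rho_D\|D\|_F^2.\tag{1}$$

This is problem (3) of Saha & Balamurugan (2024), divided by $n$ and minimized over $F$. Their bandwidth has been absorbed into the inputs. Our $\lambda$ is their ridge parameter divided by $n$ times the norm of their output operator.

**Definition 5.1** (**Optimal Values**). Let $J^*$ be the infimum of $J(L,D)$ over all pairs $(L,D)$, and let $J_s^*$ be the infimum when $L$ has at most $s$ edges. Optionally, the constraint $\operatorname{tr}L=m_{\rm trace}$ is imposed in both infima.

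Write $\mathbf K_M=\frac1n[k_M(x^{(i)},x^{(j)})]_{i,j}$, so that $0\preceq\mathbf K_M\preceq I$. With $\mathbf y=(y^{(i)})_i$, the representer theorem gives

$$\mathcal R(M)=\frac\lambda n\big\langle\mathbf y,(\mathbf K_M\otimes T+\lambda I)^{-1}\mathbf y\big\rangle.\tag{2}$$

In particular $J^*>0$. Since inversion reverses the operator order, (2) also yields

$$\mathcal R(M')\le\Big(1+\frac{\|\mathbf K_M-\mathbf K_{M'}\|}{\lambda}\Big)\mathcal R(M).\tag{3}$$

Throughout, $\delta=\min\{1,p/s\}$.

**Theorem 5.1** (**Upper Bound**). For every data set, every pair $(L,D)$ and every integer $s\ge1$, there is a Laplacian $L'$ with at most $s$ edges, all of them edges of $L$, such that $\operatorname{tr}L'=\operatorname{tr}L$ and

$$J(L',D)\le\Big(1+C\,\frac{\delta^2}{\lambda}\Big)J(L,D).$$

Consequently $J_s^*\le(1+C\delta^2/\lambda)J^*$, with or without the trace constraint.

**Theorem 5.2** (**Lower Bound**). Let $p\ge12$, $1\le s\le p^2/16$, $0<\lambda\le1$, $\rho_D\ge0$ and $0\le\rho_L\le c\min\{\lambda,\delta^2\}$. There is a data set with $\operatorname{tr}\Gamma(x^{(i)})\le2$ and $\|y^{(i)}\|_{\mathcal Y}\le3$ for which

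$$J_s^*\ge\Big(1+c\,\frac{\delta^2}{\lambda}\Big)J^*.$$

This holds both without the trace constraint and with $m_{\rm trace}=p/2$.

The value $p/2$ is the one proposed by Saha & Balamurugan (2024). For $\lambda\le1$ and $\varepsilon\lambda\le c$, the two theorems show that the smallest $s$ guaranteeing $J_s^*\le(1+\varepsilon)J^*$ on all instances is of order $\min\{p/\sqrt{\varepsilon\lambda},p^2\}$. The proofs occupy the next three subsections.

### 5.2 Curvature of the Ridge Objective

Fix $M\succeq0$ and put

$$\Gamma_{ij}=\Gamma(x^{(i)}-x^{(j)}),\qquad G_{ij}=M^{1/2}\Gamma_{ij}M^{1/2},\qquad k_{ij}=\exp(-\operatorname{tr}G_{ij}),\qquad A=\mathbf K_M+\lambda I.$$

For $u\in\mathbb R^n$ and a tuple $V=(V_1,\dots,V_n)$ of symmetric $p\times p$ matrices, let $\|u\|_A^2=u^\top Au$ and $\|V\|_A^2=\sum_{i,j}A_{ij}\langle V_i,V_j\rangle$.

**Lemma 5.3.** For all $\lambda>0$, $u$ and $V$,

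$$\Big|\frac1n\sum_{i,j}k_{ij}\langle V_i,G_{ij}\rangle u_j\Big|\le\frac{C}{\sqrt\lambda}\,\|u\|_A\|V\|_A.$$

*Proof.* The proof is given in Appendix A.1. □

Bounding the terms one at a time gives $1/\lambda$ in place of $1/\sqrt\lambda$. The improvement is what makes Theorem 5.1 sharp in $\lambda$.

Formula (2) defines a smooth function on a neighborhood of $M$ in the space of symmetric matrices. Let $\partial_N^2$ denote its second derivative in direction $N$. Although there are about $p^2$ directions, the next result bounds the total curvature independently of $p$.

**Proposition 5.4** (**Dimension-free Curvature**). Let $N_1,\dots,N_t$ be symmetric matrices such that

$$\sum_{l=1}^t\langle N_l,Z\rangle^2\le\vartheta^2\,\|M^{1/2}ZM^{1/2}\|_F^2\quad\text{for all symmetric }Z.\tag{4}$$

Then $\sum_l\partial^2_{N_l}\mathcal R(M)\le C_0\vartheta^2\mathcal R(M)/\lambda$ for an absolute constant $C_0$.

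*Proof.* In an eigenbasis of $T$, the resolvent in (2) and its derivatives are block diagonal. A zero eigenvalue contributes a non-negative constant to $\mathcal R$. An eigenvalue $\sigma\in(0,1]$ contributes a scalar ridge objective with parameter $\lambda/\sigma\ge\lambda$. It therefore suffices to prove the inequality, for every $\lambda>0$, for $f(M)=y^\top A^{-1}y$ with $y\in\mathbb R^n$.

Let $u=A^{-1}y$, so that $f=\|u\|_A^2\ge\lambda\|u\|^2$. The first two derivatives of $\mathbf K_M$ in direction $N_l$ are

$$\dot{\mathbf K}_l=-\tfrac1n\big[k_{ij}\langle N_l,\Gamma_{ij}\rangle\big]_{i,j},\qquad\ddot{\mathbf K}_l=\tfrac1n\big[k_{ij}\langle N_l,\Gamma_{ij}\rangle^2\big]_{i,j},$$

and

$$\partial_{N_l}^2f=2\|A^{-1/2}\dot{\mathbf K}_lu\|^2-u^\top\ddot{\mathbf K}_lu.\tag{5}$$

We have $\|G_{ij}\|_F\le\operatorname{tr}G_{ij}$, and $q^2\exp(-q)\le1$ for $q\ge0$. Hence (4) gives

$$\Big|\sum_lu^\top\ddot{\mathbf K}_lu\Big|\le\frac{\vartheta^2}{n}\Big(\sum_i|u_i|\Big)^2\le\vartheta^2\|u\|^2\le\frac{\vartheta^2f}{\lambda}.$$

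For the other term in (5), put $W_i=\frac1n\sum_jk_{ij}u_jG_{ij}$. Then

$$\sum_l\|A^{-1/2}\dot{\mathbf K}_lu\|^2\le\vartheta^2\sum_{a=1}^n\Big\|\sum_i(A^{-1/2})_{ai}W_i\Big\|_F^2\tag{6}$$

$$=\vartheta^2\sup_{\|V\|_A\le1}\Big(\sum_i\langle V_i,W_i\rangle\Big)^2\le\frac{C\vartheta^2f}{\lambda}.\tag{7}$$

Inequality (6) applies (4), for each $a$, to $Z=\frac1n\sum_{i,j}(A^{-1/2})_{ai}k_{ij}u_j\Gamma_{ij}$. Line (7) uses duality and then Lemma 5.3. □

### 5.3 Removing Edges

We use Corollary 1.5 of Marcus et al. (2015). It states that if $\sum_iv_iv_i^\top=I$ and $\|v_i\|^2\le\alpha$ for all $i$, then for any $r\ge1$ the indices can be partitioned into $r$ sets, on each of which $\|\sum v_iv_i^\top\|\le(r^{-1/2}+\alpha^{1/2})^2$. The conclusion also holds when $\sum_iv_iv_i^\top\preceq I$, as one sees by adding short vectors.

**Lemma 5.5.** If $L$ has $m\ge50p$ edges, then it has a reweighted subgraph $L'$ with at most $31m/32$ edges and the same trace such that

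$$J(L',D)\le\exp\Big(\frac{Cp^2}{m^2\lambda}\Big)J(L,D).$$

*Proof.* **Step 1: edges that may be changed.** Let $v_e=\sqrt{w_e}\,L^{+/2}b_e$. Then $\sum_ev_ev_e^\top\preceq I$ and $\sum_e\|v_e\|^2\le p$. At least $m/2$ edges therefore satisfy $\|v_e\|^2\le2p/m\le1/25$.

Partition these edges with $r=4$, and let $E_0$ be the largest part. Its size $m_0$ is at least $m/8$, and $\sum_{e\in E_0}w_eb_eb_e^\top\preceq L/2$. Since $50p\le m\le p^2/2$, we also have $m_0\ge32$. For every $\xi\in[-1,1]^{E_0}$, the matrix

$$L_\xi=L+\sum_{e\in E_0}\xi_ew_eb_eb_e^\top$$

is a Laplacian with $L_\xi\succeq L/2$.

**Step 2: a subspace of small perturbations.** Define $\mathcal A\xi=\sum_{e\in E_0}\xi_ev_ev_e^\top$. With the Frobenius norm on the range,

$$\operatorname{tr}(\mathcal A^*\mathcal A)=\sum_{e\in E_0}\|v_e\|^4\le m_0(2p/m)^2.$$

At most $m_0/8$ eigenvalues of $\mathcal A^*\mathcal A$ exceed $8(2p/m)^2$. Let $\mathcal V$ consist of the vectors that are orthogonal to the corresponding eigenvectors and satisfy $\sum_e\xi_e=\sum_e\xi_ew_e=0$. Then

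$$\operatorname{codim}\mathcal V\le\frac{m_0}{8}+2\le\frac{3m_0}{16},\qquad\|\mathcal A\xi\|_F\le\frac{6p}{m}\|\xi\|\quad(\xi\in\mathcal V).\tag{8}$$

**Step 3: a concave penalty.** Put $\kappa=C_0(12p/m)^2/\lambda$. Let $\xi^*$ minimize

$$\log J(L_\xi,D)-\frac{8\kappa}{m_0}\|\xi\|^2$$

over $\mathcal V\cap[-1,1]^{E_0}$, and set $L'=L_{\xi^*}$. Then $\operatorname{tr}L'=\operatorname{tr}L$. Comparison with $\xi=0$ gives $J(L',D)\le\exp(8\kappa)J(L,D)$.

Call a coordinate free if $|\xi_e^*|<1$. Suppose that more than $m_0/4$ coordinates are free. By (8), there are orthonormal vectors $\theta_1,\dots,\theta_t\in\mathcal V$ supported on them, with $t>m_0/16$. The second-order condition at the minimum gives

$$\sum_l\partial_{\theta_l}^2\log J\ge\frac{16\kappa t}{m_0}>\kappa.\tag{9}$$

Moving $\xi$ along $\theta_l$ moves $M=L'+D$ along $N_l=L^{1/2}(\mathcal A\theta_l)L^{1/2}$. For symmetric $Z$,

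$$\sum_l\langle N_l,Z\rangle^2\le\Big(\frac{6p}{m}\Big)^2\operatorname{tr}(LZLZ)\le\Big(\frac{12p}{m}\Big)^2\operatorname{tr}(MZMZ).$$

The first inequality follows from (8), and the second from $L\preceq2M$. Thus (4) holds with $\vartheta=12p/m$. The penalties in (1) are non-negative and affine in $\xi$, so Proposition 5.4 gives

$$\sum_l\partial^2_{\theta_l}\log J\le\frac1J\sum_l\partial_{N_l}^2\mathcal R\le\kappa.$$

This contradicts (9). Hence at most $m_0/4$ coordinates are free.

**Step 4: counting deleted edges.** Suppose that $m_-$ coordinates of $\xi^*$ equal $-1$ and $m_f$ are free. Then $0=\sum_e\xi_e^*\ge m_0-2m_--2m_f$. So $m_-\ge m_0/4\ge m/32$, and these edges are absent from $L'$. □

*Proof of Theorem 5.1.* We may assume that $L$ has more than $s$ edges.

Suppose first that $s<50p$. Move the entire weight of $L$ onto one of its edges that minimizes $\sum_i\langle b_eb_e^\top,\Gamma(x^{(i)})\rangle$. The trace is preserved and the penalties do not increase. By (3), $\mathcal R$ grows by a factor of at most $1+1/\lambda\le1+2500\,\delta^2/\lambda$.

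Now let $s\ge50p$, and apply Lemma 5.5 until at most $s$ edges remain. The edge counts at which it is applied exceed $s$ and decrease geometrically. The total factor is therefore at most $\exp(C\delta^2/\lambda)$, which proves the theorem when $\delta^2\le\lambda$.

When $\delta^2>\lambda$, carry out this construction with the ridge parameter $\lambda'=\delta^2$. The definition of $\mathcal R$ shows that $J_\lambda\le J_{\lambda'}\le(\lambda'/\lambda)J_\lambda$. Hence

$$J_\lambda(L',D)\le\exp(C)\,J_{\lambda'}(L,D)\le\exp(C)\,\frac{\delta^2}{\lambda}\,J_\lambda(L,D).\qquad\square$$

### 5.4 Data That Require Many Edges

Both lower bounds use the fact that the inputs are functions, so that different samples can occupy orthogonal subspaces. For $P\succeq0$, write $a_M(P)=\exp(-\langle M,P\rangle)$.

**Lemma 5.6** (**Orthogonal Design**). Let $P_1,\dots,P_N\succeq0$ be $p\times p$ matrices, let $t_1,\dots,t_N\in\mathbb R$, and let $\pi\le1/2$ be the reciprocal of a positive integer. Put $t_0=1+\lambda/(1-\pi)$. For every positive multiple $n$ of $N/\pi$, there is a data set of size $n$ such that for all $M\succeq0$,

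$$\Big(1-\frac1{n\lambda}\Big)\Phi(M)\le\mathcal R(M)\le\Phi(M),$$

where

$$\Phi(M)=\lambda t_0+\min_{\tau\in\mathbb R}\Big\{(1-\pi+\lambda)(\tau-1)^2+\frac\pi N\sum_{j=1}^N\big(t_j-\tau a_M(P_j)\big)^2\Big\}.\tag{10}$$

*Proof.* Let $P_0=0$, and let $\phi$ be a unit function with $T\phi=\phi$. Take $(1-\pi)n$ samples of type $0$ and $\pi n/N$ samples of each type $j\ge1$. A sample of type $j$ has $\Gamma(x)=P_j$ and output $t_j\phi$. Choose the component functions of different samples in mutually orthogonal subspaces of $L^2([0,1])$.

For $i\ne i'$ we have $\Gamma_{ii'}=\Gamma(x^{(i)})+\Gamma(x^{(i')})$. With $a_i=a_M(\Gamma(x^{(i)}))$, this gives

$$n\mathbf K_M=aa^\top+\operatorname{diag}(1-a_i^2).$$

Thus $B\preceq\mathbf K_M+\lambda I\preceq(1+\frac1{n\lambda})B$, where $B=aa^\top/n+\lambda I$. Replacing $\mathbf K_M$ by $aa^\top/n$ in (2) gives the value of ridge regression on the single feature $a$:

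$$\min_\tau\Big\{(1-\pi)(t_0-\tau)^2+\lambda\tau^2+\frac\pi N\sum_j\big(t_j-\tau a_M(P_j)\big)^2\Big\}.$$

Completing the square in the first two terms yields (10). □

For $e=\{u,v\}$, let $P_e=\mathbf 1_u\mathbf 1_u^\top+\mathbf 1_v\mathbf 1_v^\top$ and $P_e'=b_eb_e^\top$. These describe the two kinds of days in Section 1. For $M=L+D$,

$$z_e(M):=a_M(P_e)-a_M(P_e')=\exp(-M_{uu}-M_{vv})\big(1-\exp(-2w_e)\big)\ge0.\tag{11}$$

*Proof of Theorem 5.2.* Let $h=\lfloor p/2\rfloor-1\ge3p/8$ and $d=\lceil2s/h\rceil$. Then $d\le h$ and $d\le7/\delta$. Take a $d$-regular bipartite graph with $h$ nodes on each side. Its edge set $E$ has at least $2s$ elements, and at least two nodes are left over.

Apply Lemma 5.6 with $\pi=1/2$ to the $N=2|E|$ matrices $P_e,P_e'$, $e\in E$. Use the target $\alpha=\exp(-1)$ for $P_e$ and the target $\alpha'=\exp(-1-1/d)$ for $P_e'$. The resulting data satisfy the stated norm bounds. Put $\Phi_0=\lambda(1+2\lambda)\le3\lambda$ and $g=1/(576d^2)$, and note that $g\ge c\delta^2$.

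Let $L_0$ give weight $1/(2d)$ to every edge of $E$. This contributes $h$ to the trace. Bring the trace to $p/2$ by an edge between two leftover nodes, which affects no term of $J$. With $M=L_0$ and $\tau=1$, every square in (10) vanishes. The smoothness penalty is at most $\rho_L$, so

$$J^*\le J(L_0,0)\le\Phi_0+\rho_L.$$

Now let $L$ have at most $s$ edges, and let $D$ be arbitrary. At least half of the pairs in $E$ have weight zero. For each of them, (11) gives $a_M(P_e)=a_M(P_e')$. The two corresponding squares in (10) then sum to at least $(\alpha-\alpha')^2/2$, for every $\tau$. Since $\alpha-\alpha'\ge1/(6d)$,

$$\Phi(L+D)\ge\Phi_0+\frac{(\alpha-\alpha')^2}{16}\ge\Phi_0+g.$$

Taking $n\ge12/g+4/\lambda$ gives $J_s^*\ge\Phi_0+3g/4$. If $\rho_L\le\min\{\lambda,g/4\}$, it follows that $J_s^*/J^*\ge1+g/(8\lambda)$. □

## 6 Complexity Analysis

### 6.1 Running Time Bounds

In this section, the data are given by finitely many rational coefficients in orthonormal bases. The operator $T$ is a rational matrix in the output basis, and the hyperparameters are rational. Let $\ell\ge p$ be the bit length of the instance. A $(1+\varepsilon)$-approximation is a number in $[J^*,(1+\varepsilon)J^*]$.

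We use two standard hypotheses about 3-CNF formulas with $\nu$ clauses. The Exponential Time Hypothesis (ETH) implies that satisfiability cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). Gap-ETH asserts that, for some constant $\eta>0$, time $2^{o(\nu)}$ does not suffice to distinguish satisfiable formulas from those in which every assignment falsifies at least $\eta\nu$ clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Theorem 6.1.** The following statements hold both without the trace constraint and with $m_{\rm trace}=p/2$.

1. For $\varepsilon,\lambda\in(0,1]$, a $(1+\varepsilon)$-approximation and a feasible pair with $J(L,D)\le(1+\varepsilon)J^*$ can be computed in time
$$\Big(\frac{\ell}{\varepsilon\lambda}\Big)^{O(\min\{p/\sqrt{\varepsilon\lambda},\ p^2\})}.$$

2. Assume Gap-ETH, and fix rational $\lambda\in(0,1]$ and $a\in[0,2]$. There is a constant $c_a>0$ such that, for $\varepsilon=c_ap^{-a}$, no algorithm computes a $(1+\varepsilon)$-approximation in time $2^{o(p/\sqrt\varepsilon)}\operatorname{poly}(\ell)$.

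3. Assume ETH, and fix a rational $\lambda\in(0,1]$. No algorithm computes a $(1+cp^{-6})$-approximation in time $2^{o(p^2)}\operatorname{poly}(\ell)$.

The instances in parts 2 and 3 have $\ell=\operatorname{poly}(p)$, and their penalty weights $\rho_L,\rho_D$ may be zero or sufficiently small inverse polynomials in $p$.

Part 1 combines Theorem 5.1 with a search over sparse graphs, and is proved in Appendix A.2. Parts 2 and 3 follow from the reduction below.

### 6.2 Reduction from Satisfiability

The reduction stores one bit in each edge, so a formula with about $pd$ clauses fits into a graph of degree $d$.

**Lemma 6.2.** Fix a rational $\lambda\in(0,1]$. Given a 3-CNF formula with $\nu$ clauses, an integer $1\le d\le\sqrt\nu$ and a rational $\eta\in[1/\nu,1]$, one can construct in polynomial time an instance with $p=\Theta(\nu/d)$ and the following property. A $(1+c\eta^2/d^2)$-approximation distinguishes a satisfiable formula from one in which every assignment falsifies at least $\eta\nu$ clauses.

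*Proof.* **Step 1: a quadratic program.** Let $\omega=1/(6d)$, and let clause $i$ have literals $l_{i1},l_{i2},l_{i3}$. Introduce non-negative unknowns $z_l,z_{\bar l}$ for the two literals of each variable that occurs, and $z_{i1},z_{i2},z_{i3}$ for each clause. There are at most $9\nu$ unknowns. Define

$$Q(z)=\sum_{i=1}^\nu\Big[\Big(\sum_{j=1}^3z_{ij}-\omega\Big)^2+\sum_{j=1}^3\Big((z_{l_{ij}}+z_{\bar l_{ij}}-\omega)^2+z_{ij}z_{\bar l_{ij}}\Big)\Big].$$

A satisfying assignment gives a zero of $Q$ with entries in $\{0,\omega\}$. To obtain it, set $z_l=\omega$ for the true literals, and set $z_{ij}=\omega$ for one true literal in each clause.

Conversely, given $z\ge0$, declare true the literal with the larger value in each complementary pair, breaking ties arbitrarily. Consider a falsified clause $i$. If one of its four squares is at least $\omega^2/4$, it contributes that much. Otherwise $\sum_jz_{ij}\ge\omega/2$ and each $z_{\bar l_{ij}}\ge\omega/4$, so its products sum to at least $\omega^2/8$. In the second case of the lemma, therefore,

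$$Q(z)\ge\eta\nu\omega^2/8\quad\text{for all }z\ge0.\tag{12}$$

**Step 2: the data set.** Let $h=\lceil9\nu/d\rceil\ge d$ and $p=2h+2$. Assign the unknowns to distinct edges of a $d$-regular bipartite graph with $h$ nodes on each side, and substitute $z_e(M)$ from (11). Expand the products without collecting terms, using $a_M(P)a_M(P')=a_M(P+P')$. Each clause produces $49+3(25+4)=136$ terms, so

$$Q(z(M))=\sum_{j=1}^N\beta_j\,a_M(P_j),\qquad N=136\nu,\qquad|\beta_j|\le1.$$

Each $P_j$ is a sum of zero, one or two matrices of the form $P_e$ or $P_e'$. Let $\alpha_j$ be $1$, $1/2$ or $1/4$, respectively. Put

$$Y=\lceil5000/\eta\rceil,\qquad\pi=\frac1{2Y},\qquad g=10^{-4}\eta\omega^2,\qquad t_j=\alpha_j-Y\beta_j.$$

Apply Lemma 5.6 with the smallest admissible $n\ge7Y/(g\lambda)$, and take $\rho_L,\rho_D\le g/(p+3)$. The input coefficients can be chosen in $\{0,\pm1\}$, and the instance has polynomial size. Expanding (10) gives

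$$\Phi(M)=\Phi_1+\min_\tau\Big\{(1-\pi+\lambda)(\tau-1)^2+\frac\pi N\sum_j\big(\alpha_j-\tau a_M(P_j)\big)^2+\tau\mu\Big\},\tag{13}$$

where $\mu=Q(z(M))/N\in[0,1]$ and $\Phi_1=\lambda t_0+\frac\pi N\sum_j(Y^2\beta_j^2-2Y\alpha_j\beta_j)$. Taking $\tau=0$ in (10) shows that $\Phi\le7Y$. Hence $\Phi-g\le\mathcal R\le\Phi$.

**Step 3: satisfiable formulas.** Take the zero of $Q$ from Step 1. Give weight $-\frac12\ln(1-2\omega)\le1/(3d)$ to the edges whose unknown equals $\omega$, and weight zero to the others. The weighted degrees are at most $1/3<\frac12\ln2$. We can therefore choose $D$ so that $M_{uu}=\frac12\ln2$ on the $2h$ used nodes. An edge between the two remaining nodes brings the trace to $p/2$, and we set $D$ to zero on those nodes.

Now $a_M(P_e)=1/2$ and $a_M(P_e')=1/2-z_e$. Thus $\mu=0$ and $|a_M(P_j)-\alpha_j|\le\omega$. Taking $\tau=1$ in (13) gives $\Phi\le\Phi_1+\pi\omega^2\le\Phi_1+g$. Since $\langle L,P_j\rangle\le\langle M,P_j\rangle\le2\ln3$, the penalties total at most $3\rho_L+p\rho_D\le g$. Therefore

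$$J^*\le\Phi_1+2g\qquad\text{and}\qquad J^*\le8Y.$$

**Step 4: formulas far from satisfiable.** For every pair $(L,D)$, (11) and (12) give $\mu\ge\eta\omega^2/1088$. By (13),

$$\Phi-\Phi_1\ge\min_\tau\Big\{\tfrac12(\tau-1)^2+\tau\mu\Big\}=\mu-\frac{\mu^2}{2}\ge\frac\mu2\ge4g.$$

Hence $J^*\ge\Phi_1+3g$. A relative error below $g/(8Y)$ separates the two cases, and this quantity is of order $\eta^2/d^2$. □

*Proof of Theorem 6.1, parts 2 and 3.* For part 2, take the constant $\eta$ of Gap-ETH and $d=\lfloor\nu^{a/(2+a)}\rfloor$. Then $d^2=\Theta(p^a)$ and $\nu=\Theta(p^{1+a/2})=\Theta(p/\sqrt\varepsilon)$. For part 3, take $\eta=1/\nu$ and $d=\lfloor\sqrt\nu\rfloor$. Then $\nu=\Theta(p^2)$ and $\eta^2/d^2=\Theta(p^{-6})$. In either case, Lemma 6.2 would turn the excluded algorithm into one for the formula problem that runs in time $2^{o(\nu)}$. □

## 7 Conclusion

In the parameter range of Theorem 5.2, restricting a graph-induced OVK to $s$ edges has a worst-case relative cost of $\Theta(\min\{1,p^2/s^2\}/\lambda)$ in the training objective. For fixed $\lambda$, a search through graphs of the corresponding size has the optimal exponent, up to a logarithm, in the regimes covered by Theorem 6.1.

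These results concern worst-case training objectives and do not bound test error. The hard instances use small smoothness penalties and inputs that span many dimensions, so particular data may admit much sparser graphs. The proof of Theorem 5.1 establishes existence and is not a polynomial-time procedure. We have not determined the optimal dependence of the running time on $\lambda$.

## A Appendix

### A.1 Proof of Lemma 5.3

Let $\|V\|^2=\sum_i\|V_i\|_F^2$. We repeatedly use

$$\lambda\|u\|^2\le\|u\|_A^2,\qquad\lambda\|V\|^2\le\|V\|_A^2,\qquad\frac1n\sum_{i,j}|a_i||b_j|\le\|a\|\|b\|\quad(a,b\in\mathbb R^n).\tag{14}$$

Since $k_{ij}\|G_{ij}\|_F\le1$, the expression in the lemma is at most $\|u\|\|V\|\le\lambda^{-1}\|u\|_A\|V\|_A$. This settles the case $\lambda\ge1$.

Assume $\lambda<1$ and put $r=\lceil6/\lambda\rceil$. Then $6\le r\le7/\lambda$ and $1/r\le\lambda$.

**Step 1: a random metric.** Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\mathbb R^p$. Define

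$$\Sigma=\frac1r\sum_{l=1}^rg_lg_l^\top,\qquad X_{ij}=\exp(-\langle\Sigma,G_{ij}\rangle),\qquad\zeta_i=\sqrt r\,\langle\Sigma-I,V_i\rangle.$$

The matrix $X$ is the Gram matrix of the kernel with metric $M^{1/2}\Sigma M^{1/2}$. It is therefore positive semi-definite for every outcome, even when $r$ is much smaller than $p$. The Cauchy–Schwarz inequality gives

$$|\mathbb E\,\zeta^\top Xu|^2\le(\mathbb E\,u^\top Xu)(\mathbb E\,\zeta^\top X\zeta).\tag{15}$$

**Step 2: the expectations.** Fix $i,j$ and write $G=G_{ij}$, $q=\operatorname{tr}G$ and $k=\exp(-q)$. Put

$$S=(I+2G/r)^{-1},\qquad\bar k=\det(I+2G/r)^{-r/2}.$$

Multiplying the joint density of the $g_l$ by $X_{ij}$ gives $\bar k$ times the density of $r$ independent $N(0,S)$ vectors. Under that law, $\Sigma$ has mean $S=I-\frac2rGS$. The covariance of $\langle\Sigma,V_i\rangle$ and $\langle\Sigma,V_j\rangle$ is $\frac2r\operatorname{tr}(V_iSV_jS)$. Consequently,

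$$\mathbb EX_{ij}=\bar k,\qquad\mathbb E\,\zeta_iX_{ij}=-\frac{2\bar k}{\sqrt r}\langle V_i,GS\rangle,$$

$$\mathbb E\,\zeta_i\zeta_jX_{ij}=\bar k\Big(2\operatorname{tr}(V_iSV_jS)+\frac4r\langle V_i,GS\rangle\langle V_j,GS\rangle\Big).$$

**Step 3: estimates uniform in $G$.** For $B\succeq0$ we have $1+\operatorname{tr}B\le\det(I+B)\le\exp(\operatorname{tr}B)$. As $r\ge6$, this gives

$$k\le\bar k\le(1+2q/r)^{-r/2}\le(1+q/3)^{-3}\le27(1+q)^{-3}.$$

Moreover $q-\frac r2\ln(1+2q/r)\le q^2/r$, so

$$0\le\bar k-k\le(1+2q/r)^{-r/2}\,\frac{q^2}{r}\le\frac{27}{r(1+q)}.$$

We also have $\|G\|_F\le q$, $\|S\|\le1$ and $\|S-I\|\le2q/r$. Substituting these bounds into Step 2 yields

$$|\mathbb EX_{ij}-k_{ij}|\le\frac Cr,\tag{16}$$

$$\big|\mathbb E\,\zeta_i\zeta_jX_{ij}-2k_{ij}\langle V_i,V_j\rangle\big|\le\frac Cr\|V_i\|_F\|V_j\|_F,\tag{17}$$

$$\Big|\frac{\sqrt r}{2}\,\mathbb E\,\zeta_iX_{ij}+k_{ij}\langle V_i,G_{ij}\rangle\Big|\le\frac Cr\|V_i\|_F.\tag{18}$$

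**Step 4: conclusion.** By (14), (16), (17) and $1/r\le\lambda$,

$$\frac1n\mathbb E\,u^\top Xu\le C\|u\|_A^2,\qquad\frac1n\mathbb E\,\zeta^\top X\zeta\le C\|V\|_A^2.$$

Combining these bounds with (15) and (18), we obtain

$$\Big|\frac1n\sum_{i,j}k_{ij}\langle V_i,G_{ij}\rangle u_j\Big|\le C\sqrt r\,\|u\|_A\|V\|_A+\frac Cr\|u\|\|V\|\le\frac{C}{\sqrt\lambda}\|u\|_A\|V\|_A.\qquad\square$$

### A.2 Proof of Theorem 6.1, Part 1

By Theorem 5.1, for some $s=O(\min\{p/\sqrt{\varepsilon\lambda},p^2\})$ there is a feasible pair with at most $s$ edges and objective at most $(1+\varepsilon/4)J^*$. We move this pair onto a finite grid.

The exponent $\langle L+D,\Gamma_{ij}\rangle$ is a linear combination, with non-negative coefficients, of at most $p^2$ parameters: the edge weights and the diagonal entries of $D$. Choose $\Lambda\le2^{\operatorname{poly}(\ell)}$ such that $p/2$ and all nonzero coefficients lie in $[1/\Lambda,\Lambda]$. Put $\theta=\varepsilon\lambda/100$ and $\epsilon_0=\theta/(p^2\Lambda)$, and make the following changes.

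1. Cap every parameter at $\Lambda/\theta$. Each affected kernel value is at most $\exp(-1/\theta)\le\theta$, both before and after. Under the trace constraint, no edge weight is affected.

2. Replace parameters below $\epsilon_0$ by zero. Each exponent changes by at most $\theta$.

3. Round the remaining parameters down to numbers $\epsilon_0(1+\theta)^j$, with $j$ a non-negative integer. Each exponent changes by a factor of at most $1+\theta$.

4. If the trace is constrained, rescale $L$ to restore it. The factor is at most $(1+\theta)/(1-\theta)\le1+3\theta$.

For $q,t\ge0$ we have $|\exp(-q)-\exp(-(1+t)q)|\le t$. Thus every kernel value changes by at most $6\theta$ in total. The penalties grow by a factor of at most $1+3\theta$. By (3), the objective grows by a factor of at most $1+6\theta/\lambda$.

The grid has $O(\theta^{-1}\log(p\Lambda/\theta))$ points per parameter. Enumerating the supports and the grid values gives $(\ell/(\varepsilon\lambda))^{O(s+p)}$ candidates. For each candidate, compute the kernel values to accuracy $\theta$ and solve the rational linear system in (2). This evaluates $J$ within a factor $1+\varepsilon/10$ in time polynomial in $\ell/(\varepsilon\lambda)$.

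Return the candidate with the smallest computed value, together with that value multiplied by $1+\varepsilon/10$. Both guarantees follow from

$$(1+\varepsilon/4)(1+0.06\,\varepsilon)(1+\varepsilon/10)^2\le1+\varepsilon\qquad(0<\varepsilon\le1).\qquad\square$$
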